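# A Symmetry Argument for Minority Collective Action

Claude

*Autonomous unpublished manuscript*

## Abstract

A minority group can try to make a classifier fairer by relabeling its own data, borrowing each new label from a nearby majority user. The main theorem of Ben-Dov, Samadi, Sanyal and Ţifrea states that, in a Gaussian model, a suitable projection of the features lowers the asymptotic error of these labels. We prove it in a few lines, using only that the hyperbolic tangent is odd and increasing and that a nearest neighbor converges to its query. The proof needs no additional hypothesis and covers every orthogonal projection that aligns the group means. It also avoids an incorrect step in the original proof, which identifies the nearest-neighbor rule with the Bayes rule. Separately, we give a short geometric proof of the same paper's limitation on minority-only relabeling.

## 1 Introduction

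Firms often train machine learning models on data supplied by their users. This gives coordinated users some control over what is learned, a setting known as *algorithmic collective action* (ACA) [1]. Ben-Dov et al. [2] propose ACA as a route to fairness: minority members report the labels they would have received as members of the majority. Since these labels are unobserved, the collective estimates them from similar majority users.

For example, a job applicant could adopt the label of the majority applicant with the closest resume. If some feature indicates success in one group and failure in the other, this label can be worse than a coin toss. Theorem C.7 of [2], the only result there designated a theorem, shows that a projection of the features then reduces the error. Its proof derives closed forms for the errors before and after projecting. We show that neither error has to be evaluated.

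### 1.1 Our contributions

**A short proof of the representation theorem.** We express the correlation between the borrowed label and the true label as the mean of an odd increasing function of shifted symmetric noise. The correlation therefore has the sign of the shift, and the theorem follows. Section 3 explains the idea. Appendix A.1 contains the entire proof and uses nothing from the later appendices.

**A corrected error formula.** The closed forms in [2] describe the majority's Bayes classifier rather than the 1-nearest-neighbor (1-NN) rule. Our argument gives the correct limit. For the isotropic four-Gaussian mixture, this limit shows that projecting helps even without the theorem's sign hypothesis.

**A geometric view of minority-only relabeling.** Section 4 revisits the other long proof of [2], on the inability of a small minority to move a linear classifier. We replace its case analysis with one chain of inequalities and clarify when its hypotheses can hold.

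## 2 Collective Action With Borrowed Labels

Section 2.1 describes the data, and Section 2.2 defines the error of the collective's labels.

### 2.1 Majority and minority data

Fix $\mu,\nu\in\mathbb R^d$ and a positive definite matrix $\Sigma$. The majority samples $(X_i,Y_i)$, $i\ge1$, are i.i.d., with $Y_i$ uniform on $\{-1,1\}$ and
$$X_i\mid Y_i\sim\mathcal N(Y_i\mu,\Sigma).$$
An independent minority member has a uniform label $Y\in\{-1,1\}$ and features $X\mid Y\sim\mathcal N(Y\nu,I)$. Equivalently,
$$X=Y(\nu+\xi),\qquad \xi\sim\mathcal N(0,I)\text{ independent of }Y.$$
This is the model of [2, Appendix C.4], where $\nu$ is written $\mu_{\min}$.

The *four-Gaussian mixture* is the case $\Sigma=I$, $\mu=\mu_c+\mu_s$ and $\nu=\mu_c-\mu_s$, where $\mu_c\perp\mu_s$ and $\mu_s\ne0$. The groups agree on the core direction $\mu_c$ and disagree on the spurious direction $\mu_s$.

### 2.2 Label error

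Given a projection $P$ and $n$ majority samples, let $J=J_n$ be the smallest index $i\le n$ minimizing $\|PX_i-PX\|$. The minority member borrows the label $Y_J$, with asymptotic error
$$\mathrm{err}(P)=\lim_{n\to\infty}\mathbb P[Y_J\ne Y].$$
Thus $\mathrm{err}(I)$ and $\mathrm{err}(P)$ are the quantities $\mathrm{err}^{\mathrm{raw}}_{\mathrm{1NN}}$ and $\mathrm{err}^{\mathrm{rep}}_{\mathrm{1NN}}$ of [2]. As usual, the probability includes the draw of the training sample. Conditioning on the sample gives the same limit almost surely (Appendix A.3).

## 3 Comparing Label Errors by Symmetry

The main result compares both errors with random guessing.

**Proposition 3.1 (Informal; see Theorem A.1).** *If $\nu^\top\Sigma^{-1}\mu<0$, then 1-NN on the raw features is asymptotically worse than a coin toss for the minority. After any orthogonal projection that aligns the group means, it is at least as good as a coin toss.*

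**Why symmetry suffices.** Put $v=\Sigma^{-1}\mu$. A majority point at $x$ has expected label $\tanh(v^\top x)$, so in the limit this is also the expected label borrowed at $x$. If the minority mean lies on the hyperplane $v^\top x=0$, the noise values $\xi$ and $-\xi$ cancel and the error is exactly $1/2$. Moving the mean to the negative side raises the error, and moving it to the positive side lowers it. The hypothesis puts $\nu$ on the negative side. After projection, the minority mean equals the majority mean, which never lies on the negative side of its own hyperplane.

**Relation to the original proof.** The projection along $\mu-\nu$ and the comparison through $1/2$ are both from [2]. We dispense with their auxiliary lemma, the Gaussian tail calculations, the two signal-to-noise ratios, and the separate case of a vanishing projected mean.

That lemma [2, Lemma C.8] also asserts that 1-NN eventually outputs the class of higher density. In fact, the neighbor's label remains random in the limit [3], and the lemma's formula is incorrect for 1-NN (Appendix A.2). Our proof shows that the theorem is nevertheless true as stated.

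## 4 Limitations of Minority Relabeling

Even accurate labels may have little effect on the firm's model. Following [2], we measure unfairness by the violation of equalized odds [4],
$$\mathrm{EqOd}=\tfrac12\big(|\mathrm{TPR}_{\rm maj}-\mathrm{TPR}_{\rm min}|+|\mathrm{FPR}_{\rm maj}-\mathrm{FPR}_{\rm min}|\big),$$
where the true and false positive rates refer to the original labels.

**Proposition 4.1 (Informal; see Proposition A.3).** *If each minority cluster lies within the convex hull of a nearly round majority cluster, then under any separable relabeling, logistic regression learns approximately the majority direction $\mu$.*

This gives the convergence claim of [2, Proposition C.3] under a weaker size-gap condition. The weakening matters, because the original condition forces the two majority hulls to intersect and so excludes separability. We therefore also prove directly that well-separated Gaussian clusters give $\mathrm{EqOd}\to1/2$ when the entire minority reports a positive label (Proposition A.4). This is the claim of [2, Proposition 5.1].

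## 5 Related Work

Hardt et al. [1] introduced the ACA framework, and Ben-Dov et al. [2] specialized it to minority collectives. The latter is the closest work, and we know of no other proof of its representation theorem. Its bound on collective success under label errors [2, Proposition 5.2] is a separate statement, which we neither use nor reprove.

Conditioning on the features and letting the nearest neighbor converge is the classical argument of Cover and Hart [3]. Wagner [5] studied almost-sure convergence of the conditional error. Nearest-neighbor estimates under distribution shift have been analyzed in greater generality [6, 7], but the special case needed here takes two lines, which we include. Projecting along a difference of means is also used to remove protected attributes from representations [8].

The convex-hull description of maximum-margin classifiers is developed by Bennett and Bredensteiner [9]. Chaudhuri et al. [10] combine it with extreme value theory to study imbalanced groups, and [2] adapts their analysis to relabeling. We use the same geometry, but compare the learned classifier with a single competitor instead of optimizing over parametrized directions.

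## 6 Conclusion

The benefit of aligning group means follows from the sign of one expectation, and symmetry determines that sign. Gaussianity of the minority plays no role in this step. Like the original theorem, our result is asymptotic, and it does not say how many majority samples a collective needs before the benefit appears.

# Appendix

## A Theoretical Results and Proofs

### A.1 Label error after projection

**Theorem A.1 (Theorem C.7 of [2], for every mean-aligning orthogonal projection).** *In the model of Section 2.1, assume $\nu^\top\Sigma^{-1}\mu<0$. Let $P$ be any orthogonal projection with $P\mu=P\nu$, such as the projection onto $(\mu-\nu)^\perp$. Then both asymptotic errors exist, and*
$$\mathrm{err}(P)\le\tfrac12<\mathrm{err}(I).$$
*The first inequality is strict unless $P\mu=0$.*

*Proof.* Start with the raw features and put $v=\Sigma^{-1}\mu$. The density of $\mathcal N(y\mu,\Sigma)$ at $x$ is $e^{yv^\top x}$ times a factor independent of $y\in\{-1,1\}$. Hence $\mathbb E[Y_i\mid X_i]=\tanh(v^\top X_i)$.

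The index $J$ depends only on the features, and $X_J\to X$ almost surely because the sequence $(X_i)$ is almost surely dense. Conditioning on $(X,Y,X_1,\dots,X_n)$ and then using bounded convergence,
$$1-2\,\mathbb P[Y_J\ne Y]=\mathbb E[YY_J]=\mathbb E\big[Y\tanh(v^\top X_J)\big]\longrightarrow\mathbb E\big[Y\tanh(v^\top X)\big]=\mathbb E\tanh(v^\top\nu+v^\top\xi).\tag{1}$$
Since $\xi$ is symmetric, $\mathbb E\tanh(v^\top\xi)=0$. Since $\tanh$ is strictly increasing, the limit in (1) has the sign of $v^\top\nu=\nu^\top\Sigma^{-1}\mu$. This is negative by hypothesis, so $\mathrm{err}(I)>1/2$.

The projected data follow the same model in the space $\operatorname{Im}P$, with equal means $P\mu=P\nu$, symmetric noise $P\xi$, and a positive definite majority covariance $\Sigma_P$. So $1-2\,\mathrm{err}(P)$ has the sign of $(P\mu)^\top\Sigma_P^{-1}P\mu$, which is nonnegative and vanishes only when $P\mu=0$. $\square$

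### A.2 Consequences of the limiting formula

Both consequences below use the following observation. Let $k$ be bounded, odd and nonnegative on $(0,\infty)$, and let $T$ be a nondegenerate Gaussian with positive mean and density $f$. Since $f(t)>f(-t)$ for $t>0$,
$$\mathbb E\,k(T)=\int_0^\infty k(t)\big(f(t)-f(-t)\big)\,dt\ge0.\tag{2}$$
The inequality is strict if $k>0$ on $(0,\infty)$.

**The closed form in [2].** Let $\Phi$ be the standard normal distribution function. The raw error is given in [2] as $1-\Phi(v^\top\nu/\|v\|)$, which amounts to replacing $\tanh$ by $\operatorname{sign}$ in the limit (1). Under the hypothesis of Theorem A.1, apply (2) with $k=\operatorname{sign}-\tanh$ and $T=-v^\top(\nu+\xi)$. This shows that their expression strictly exceeds the true 1-NN error.

**The four-Gaussian mixture.** In this model the hypothesis of Theorem A.1 reads $\|\mu_s\|>\|\mu_c\|$. The informal statement [2, Proposition 5.3] omits this condition, and for the label error of Section 2.2 it can indeed be dropped.

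**Proposition A.2.** *In every four-Gaussian mixture, the orthogonal projection $P$ onto $\mu_s^\perp$ satisfies $\mathrm{err}(P)<\mathrm{err}(I)$.*

*Proof.* The variables $T=\|\mu_c\|^2+\mu_c^\top\xi$ and $W=\mu_s^\top\xi$ are independent, and $W$ is symmetric. Formula (1) did not use the sign hypothesis, so
$$
\begin{aligned}
1-2\,\mathrm{err}(I)&=\mathbb E\tanh(T+W-\|\mu_s\|^2)<\mathbb E\tanh(T+W)\\
&=\mathbb E\,\frac{\sinh2T}{\cosh2T+\cosh2W}\le\mathbb E\,\frac{\sinh 2T}{\cosh 2T+1}=\mathbb E\tanh T=1-2\,\mathrm{err}(P).
\end{aligned}
$$
The first equality on the second line averages over $\pm W$. The next inequality is (2), applied conditionally on $W$ to the difference of the two fractions. If $\mu_c=0$, both fractions vanish. $\square$

### A.3 Conditioning on the training sample

We verify that the error conditional on the training sample converges almost surely to $\mathrm{err}(P)$. Work in $\operatorname{Im}P$, of dimension $s$, and drop $P$ from the notation. If $s=0$, the prediction is constant and has error $1/2$, so assume $s\ge1$.

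Whenever $(X_i)$ is dense, the conditional mean of $Y\tanh(v^\top X_J)$ converges to the limit in (1). It remains to show that the conditional mean of $Y(Y_J-\tanh(v^\top X_J))$ tends to zero. For a fixed cube $K$, this mean is within $2\,\mathbb P[X\notin K]$ of
$$\Delta_n=\sum_{i\le n}b_i\big(Y_i-\tanh(v^\top X_i)\big),\qquad b_i=\mathbb E\big[Y\mathbf 1\{J=i,\ X\in K\}\mid X_1,\dots,X_n\big].$$

Divide $K$ into $\lceil n^{1/(2s)}\rceil^s$ equal cubes. Each has majority probability at least $c/\sqrt n$ for some $c>0$. Except with probability $O(\sqrt n\,e^{-c\sqrt n})$, each therefore contains a sample. In that case every point of $K$ is within $O(n^{-1/(2s)})$ of its nearest neighbor. Since $X$ has bounded density, $\max_i|b_i|=O(n^{-1/2})$. Together with $\sum_i|b_i|\le1$, this gives $\sum_ib_i^2=O(n^{-1/2})$.

Given such features, the summands of $\Delta_n$ are independent and centered. Hoeffding's inequality bounds the probability of $|\Delta_n|>\varepsilon$ by $2e^{-c'\varepsilon^2\sqrt n}$ for some $c'>0$. By Borel–Cantelli, $\Delta_n\to0$ almost surely. Letting $K$ increase to the whole space along a sequence proves the claim. $\square$

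### A.4 Minority relabeling under logistic loss

**Data model.** There are two majority clusters of $p$ points centered at $\pm\mu$, and two minority clusters of $m$ points centered at $\pm\nu$. The sign is the original label. Each point is its center plus an independent draw from a common noise distribution. The means may depend on $p$, with $\|\mu\|$ bounded away from zero.

We use the concentration condition of [2, 10] uniformly over directions, as the proof in [2] does. For a fixed $\delta\in(0,1)$, it provides numbers $r_n\le R_n$ with $R_n-r_n\to0$ such that, for $n\ge n_0$ and with probability at least $1-\delta$, a sample of $n$ noise vectors satisfies
$$r_n\le\max_{i\le n}w^\top\xi_i\le R_n\quad\text{for all unit }w.\tag{3}$$
In their notation, $r_n=X_{\max}-c$ and $R_n=X_{\max}+C$. For $r_n\ge0$, (3) says that the convex hull of the noise lies between the balls $B(0,r_n)$ and $B(0,R_n)$. We take $p,m\ge n_0$.

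Like [2], we use Theorem 3 of Soudry et al. [11]. Write $\gamma(w,b)=\min_iy_i(w^\top x_i+b)$ for the margin on the training set. That theorem states that, on separable data, gradient descent on the logistic loss with a sufficiently small constant step converges in direction to the maximizer of $\gamma(w,b)/\|(w,b)\|$. The intercept is treated as the weight of a constant feature. For a model without an intercept, set $b=0$ throughout.

**Proposition A.3.** *Suppose that*
$$r_p-R_m\ge\min\{\|\mu-\nu\|,\|\mu+\nu\|\}.\tag{4}$$
*With probability at least $1-4\delta$, the following holds for every relabeling of the minority that leaves the sample separable. The limiting classifier of gradient descent, scaled so that $\|w\|=1$, satisfies*
$$\big(\|\mu\|-w^\top\mu\big)+|b|\le R_p-r_p.$$
*In particular, $w-\mu/\|\mu\|\to0$ and $b\to0$ as $p\to\infty$.*

*Proof.* Assume (3) for all four clusters. By (4), every minority point lies in $B(y\mu,r_p)$ for some $y\in\{-1,1\}$. This ball is inside the hull of the majority points labeled $y$, so separability forces the point to have training label $y$.

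Hence the points labeled $y$ all lie in $B(y\mu,R_p)$, and their hull contains $y(\mu-r_pw)$. These two facts give the outer inequalities in
$$\|\mu\|-R_p\le\gamma\Big(\frac{\mu}{\|\mu\|},0\Big)\le\frac{\gamma(w,b)}{\sqrt{1+b^2}}\le\gamma(w,b)\le w^\top\mu-r_p-|b|.$$
The inner ones follow from optimality and $\gamma(w,b)>0$. $\square$

**The original size gap.** For $\mu=\mu_c+\mu_s$ and $\nu=\mu_c-\mu_s$, the condition in [2] is (4) with a maximum in place of the minimum. Every minority point then lies in both balls $B(\pm\mu,r_p)$. The bound thus holds for every relabeling and every maximizer of $\gamma$ subject to $\|w\|=1$, which is the objective analyzed in [2]: simply omit the middle term of the chain. However, the two majority hulls then intersect, so on this event no relabeling is separable.

**The limiting violation.** If $\|\mu_c\|=\|\mu_s\|$, then $\mu\perp\nu$. The classifier that predicts $+1$ when $\mu^\top x>0$ then has the same positive rate on both minority classes, and this rate lies between $\mathrm{FPR}_{\rm maj}$ and $\mathrm{TPR}_{\rm maj}$. Therefore
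$$\mathrm{EqOd}=\tfrac12(\mathrm{TPR}_{\rm maj}-\mathrm{FPR}_{\rm maj}).$$
This tends to $1/2$ exactly when the majority error vanishes, for example when $\|\mu\|\to\infty$. The proof in [2] takes a vanishing majority error for granted, and this condition cannot be omitted.

When $\mu\perp\nu$, the minimum in (4) equals the maximum, so (4) again excludes separability. The following statement covers well-separated clusters without any size gap.

**Proposition A.4.** *Let the noise be standard Gaussian, let $\mu\perp\nu$, and relabel every minority point as $+1$. Suppose that the hull of each cluster contains the ball of radius $r$ about its mean, and that every noise vector has norm less than $\|\mu\|/2$. Then the sample is separable by an affine classifier, and every such classifier satisfies*
$$|\mathrm{EqOd}-\tfrac12|\le\Phi(-r).$$

*Proof.* The sign of $\mu^\top x+\|\mu\|^2/2$ separates the sample. Any separator keeps each of the four balls on the side of its training label. A fresh point from a cluster therefore receives that cluster's training label with probability at least $1-\varepsilon$, where $\varepsilon=\Phi(-r)$. The true positive rates differ by at most $\varepsilon$, while the false positive rates differ by between $1-2\varepsilon$ and $1$. $\square$

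For any fixed $r$, the hull condition holds with probability tending to one as $p,m\to\infty$, since a Gaussian sequence is almost surely dense. Given $p$ and $m$, the norm condition holds with probability tending to one as $\|\mu\|\to\infty$. Thus, for sufficiently separated clusters, logistic regression with an intercept has $\mathrm{EqOd}\to1/2$ in probability.
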